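# EXACT REGULARIZATION OF TWO-STAGE STOCHASTIC BILEVEL PROGRAMS WITH RANDOM COSTS AND CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bilevel programs whose follower solves a linear program with relatively complete recourse. Suppose that every follower activity in the leader's objective has an independent cost shock with a density and an independent exponential capacity. We prove that these activities have exactly the same joint distribution as those of a follower who faces no cost shocks but pays an explicit strictly convex penalty on unused capacity. The constraint matrix and the remaining uncertainty are arbitrary. We derive three consequences. First, for Gaussian, logistic and similar shocks, the error of the decision rule bounds of Yanıkoğlu and Kuhn is controlled by the square root of a single-level error, with a constant that does not depend on the constraint matrix. Second, for sparse followers with penalized constraints and logistic noise also in the constraint prices and right-hand sides, local decision rules give bounds that converge exponentially. On planar networks this yields an additive approximation scheme for an unconstrained binary leader, whereas the nominal problem has none unless P = NP. Third, for logistic shocks, independent data and bounded marginal costs, a constant number of scenarios achieves any fixed accuracy per activity, provided that the numbers of leader decisions and random parameters are at most proportional to the number of activities.

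**Key words.** bilevel programming, stochastic programming, decision rules, regularization

## 1. Introduction

We work with the two-stage stochastic bilevel programs studied by Yanıkoğlu and Kuhn [26]. A *leader* fixes a decision $x\in\mathcal X\subseteq\{0,1\}^d$. A *follower* then observes a random vector $\xi=(\zeta,\eta,u)$ and solves

$$
\begin{array}{cl}
\min\limits_{y,\,w} & (c(\zeta)+\eta)^\top y+c_0(\zeta)^\top w\\
\text{s.t.} & Ay+A_0w\le b_x(\zeta),\quad 0\le y\le u .
\end{array}\tag{$\mathcal F$}
$$

The vector $y\in\mathbb R^n$ collects the *activities* that matter to the leader, and $w$ collects all other decisions of the follower. Activity $j$ has its own cost shock $\eta_j$ and its own capacity $u_j$, while $\zeta$ carries the remaining uncertainty. If $y_x(\xi)$ denotes the optimal activities, the leader minimizes

$$
f(x)=q^\top x+\mathbb E\big[v(\zeta)^\top y_x(\xi)\big].
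$$

The optimistic version $\mathcal O$ breaks the follower's ties in favor of the leader, and the pessimistic version $\mathcal P$ breaks them against her.

The central difficulty is that the leader pays for the follower's *minimizer*, whereas approximation methods control his *minimum*. The minimizer of a linear program jumps between vertices, and an almost optimal policy can be far from the optimal one. Strong convexity of the follower's objective removes this difficulty. It underlies much of the complexity theory of bilevel optimization [10, 18], and key guarantees fail without it [7]. Adding a regularizer of fixed strength, however, normally changes the problem.

We show that independent costs and capacities already constitute such a regularizer, and that they do so exactly.

**Example 1.** *Let $u_1,u_2,-\eta_1,-\eta_2$ be independent standard exponential variables, and let $c>0$. A follower who must run two activities at a common level $s$ solves*

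$$\min\{(c+\eta_1+\eta_2)s:\ 0\le s\le\min(u_1,u_2)\}.$$

*His response jumps between $0$ and $\min(u_1,u_2)$. Consider instead the quadratic program*

$$\min\{cs+\tfrac12(u_1-s)^2+\tfrac12(u_2-s)^2:\ 0\le s\le \min(u_1,u_2)\},$$

*whose solution is continuous in $u$ and does not involve $\eta$. Both solutions exceed a given level $a\ge0$ with probability $(1+c)e^{-c-2a}$. Theorem 3.2 shows that this agreement persists for any number of activities and any coupling constraints that leave $y=0$ feasible.*

Bilevel optimization under uncertainty is surveyed in [2]. Building on primal and dual decision rules [9, 17], Yanıkoğlu and Kuhn [26] bracket $\mathcal O$ and $\mathcal P$ between two mixed-integer linear programs (MILPs). They give no a priori estimate of the gap, and the median gaps in their experiments reach 70% for linear rules. Their approach is extended to moment ambiguity in [11]. Regularity of the leader's objective in $x$ is studied in [6, 22], and an exact algorithm for finitely many scenarios is given in [19]. With continuous distributions, the problem is #P-hard already for a continuous knapsack follower [5]. To our knowledge, no earlier result bounds the error of the decision rule MILPs independently of the follower's constraint matrix.

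Two other links between linear and regularized programs are known. A sufficiently weak regularizer preserves optimality in a linear program, but the admissible weight depends on the instance [8, 21]. Moreover, the *mean* solution under random costs solves an implicitly regularized problem [1, 3, 14]. The associated Lipschitz constants grow with the dimension, and Example 3 shows that they must. Explicit regularizers built from quantile functions, similar in form to ours, arise from extremal couplings of random costs in [23]. Our identity concerns independent noise and preserves the entire distribution of the solution.

Our results are the following.

1. **Exact regularization.** Under independent exponential capacities, the cost shocks in $\mathcal F$ can be replaced with a deterministic separable penalty without changing the law of $y_x$ (Theorem 3.2). This follows from a general invariance principle for random convex programs (Theorem 3.1).
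2. **Accuracy of decision rules.** For log-concave shocks satisfying an integrability condition, a single-level error $\Delta$ causes an error of at most $2\sqrt{L\Delta}$ in each bound of [26]. The constant $L$ is $\mathbb E\|v\|^2$ times a number determined by the noise. The estimate is sharp up to a factor of two (Theorem 4.1).
3. **Exponential convergence.** For the sparse penalized followers of Assumption 4, decision rules of radius $O(\log(1/\varepsilon))$ achieve error $\varepsilon$ per variable and constraint (Theorem 5.1). For planar instances with $\mathcal X=\{0,1\}^d$, the stochastic problem is easier to approximate than its nominal version unless P = NP.
4. **Few scenarios.** Under Assumption 5, with bounded leader coefficients and $O(n)$ leader decisions and random parameters, the sample size needed for error $\varepsilon n$ does not grow with $n$ (Theorem 6.1).

Section 2 states the assumptions, and Section 3 proves the exact regularization theorem. Sections 4–6 develop its three consequences. Section 7 applies the results to facility location.

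**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e$ for the vector of ones and $s_+=\max\{s,0\}$. For a closed proper convex function $\varphi$ on $\mathbb R$, the symbol $\varphi'(s)\in[-\infty,\infty]$ denotes the right derivative. It is set to $-\infty$ to the left and to $+\infty$ to the right of the domain of $\varphi$. Random convex functions are normal integrands [24, Chapter 14], so that their derivatives and unique minimizers are measurable.

## 2. Preliminary Results and Assumptions

**Assumption 1 (Relatively Complete Recourse).** *The functions $c,c_0,v$ and $b_x$ are square-integrable. For every $x\in\mathcal X$, the set $\{w:A_0w\le b_x(\zeta)\}$ is almost surely non-empty and bounded.*

Thus the follower remains feasible when all activities are shut down. Eliminating $w$ gives

$$
h_x(y,\zeta)=c(\zeta)^\top y+\min_w\{c_0(\zeta)^\top w:\ Ay+A_0w\le b_x(\zeta)\}\qquad (y\ge0),
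$$

and we set $h_x=+\infty$ elsewhere. This function is closed, proper and convex in $y$, and it is finite at $y=0$.

**Assumption 2 (Independent Costs and Capacities).** *The random objects $\zeta,\eta_1,\dots,\eta_n,u_1,\dots,u_n$ are independent. Each $u_j$ is exponential with rate $\rho>0$. Each $\eta_j$ is square-integrable with density $g$ and distribution function $G$.*

We use a common $\rho$ and $G$ only to simplify notation. The assumption also covers every bounded capacity $\bar u_j$ with failure rate at least $\rho$, meaning that $e^{\rho s}\mathbb P(\bar u_j>s)$ is non-increasing on $[0,\infty)$. Indeed, this function is then the survival function of a variable $u_j'$, and $\bar u_j$ has the law of $\min(u_j,u_j')$ with $u_j'$ independent. One appends $u_j'$ to $\zeta$. Examples are uniform capacities on $[0,1]$, and unit capacities that suffer a partial failure with probability $1-e^{-\rho}$.

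The quantitative estimates require one more condition.

**Assumption 3 (Dispersion).** *The density $g$ is log-concave, and $\kappa=\int_{\{G>0\}} g^2/G<\infty$.*

Gaussian shocks with standard deviation $\sigma$ satisfy this with $\kappa$ proportional to $1/\sigma$. *Logistic shocks of scale $\sigma$*, for which $G(\gamma)=1/(1+e^{-\gamma/\sigma})$ and $g=G(1-G)/\sigma$, have $\kappa=1/(2\sigma)$. Uniform shocks satisfy Assumption 2 but not Assumption 3.

For $t\in\mathbb R$, let $z_x(t)$ be the follower's expected optimal cost when $c$ is replaced with $c+tv$. This is the value of a single-level stochastic program.

**Proposition 2.1.** *Under Assumptions 1 and 2, the optimal activities $y_x^t$ for the cost $c+tv$ are almost surely unique for each $x$ and $t$. In particular, $\mathcal O$ and $\mathcal P$ coincide. The function $z_x$ is finite and concave, and $\mathbb E[v^\top y_x^t]$ is a supergradient at $t$.*

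*Proof.* For fixed $(\zeta,u)$, the optimal value is a finite concave function of $\eta$, and each optimal $y$ is a supergradient. Such a function is differentiable almost everywhere. As $\eta$ has a density, uniqueness follows. Every basic solution is one of finitely many linear functions of $(b_x(\zeta),u)$, so the costs are integrable. Finally, the policy that is optimal at $t$ is feasible at every $t'$, which gives $z_x(t')\le z_x(t)+(t'-t)\mathbb E[v^\top y_x^t]$. ∎

## 3. Exact Regularization of the Follower's Problem

We first show that the minimizer of a convex program with independent separable terms cannot detect how the slopes of one term at different points are coupled.

**Theorem 3.1.** *Let $h$ be a closed proper convex function on $\mathbb R^n$. Let $\varphi_1,\dots,\varphi_n,\psi_1,\dots,\psi_n$ be independent random closed proper convex functions on $\mathbb R$ such that*

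$$\varphi_j'(s)\ \text{ and }\ \psi_j'(s)\ \text{ have the same law for every } j \text{ and every fixed } s\in\mathbb R .$$

*Assume that each of the functions*

$$F_k(y)=h(y)+\sum_{j\le k}\psi_j(y_j)+\sum_{j>k}\varphi_j(y_j),\qquad k=0,\dots,n,$$

*almost surely has a non-empty bounded domain. Then the least-norm minimizers of $F_0$ and $F_n$ have the same law.*

The scalar idea behind this theorem is familiar. Relation (3.1) below is a classical device in M-estimation [15], and replacing a random demand curve with its quantile curves is standard in two-good demand analysis [12, 13]. We combine this idea with Lindeberg's method of exchanging one term at a time. The exchange works because the other coordinates feel a term only through the value of its own coordinate.

*Proof.* Fix $\epsilon>0$, and let $y^{k,\epsilon}$ be the unique minimizer of $F_k+\epsilon\|\cdot\|^2$. We show that $y^{k-1,\epsilon}$ and $y^{k,\epsilon}$ have the same law. Condition on all random functions whose index differs from $k$, and set

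$$
J(y)=h(y)+\epsilon\|y\|^2+\sum_{j<k}\psi_j(y_j)+\sum_{j>k}\varphi_j(y_j),\qquad H(s)=\min\{J(y):y_k=s\}.
$$

The function $J$ is closed, proper and strongly convex, and hence so is $H$. For $s\in\operatorname{dom}H$, the minimum defining $H(s)$ is attained at a unique point $Y(s)$. The map $Y$ has a Borel graph and is therefore Borel measurable.

Let $\chi$ be a closed proper convex function whose domain meets that of $H$. The minimizer of $J(y)+\chi(y_k)$ is $Y(s_\chi)$, where $s_\chi$ is the unique minimizer of $H+\chi$. For every $s\in\mathbb R$,

$$
s_\chi>s\quad\Longleftrightarrow\quad \chi'(s)<-H'(s).\tag{3.1}
$$

To verify this, suppose first that one of the two domains contains no point larger than $s$. The corresponding derivative is then $+\infty$, and both statements are false. Otherwise, neither derivative is $+\infty$. If $s$ lies to the left of one domain, the corresponding derivative is $-\infty$, and both statements are true. In the remaining case $s$ belongs to both domains, and both statements say that $(H+\chi)'(s)<0$.

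The functions $\varphi_k$ and $\psi_k$ are independent of the conditioning, which determines $H$ and $Y$. By (3.1) and the hypothesis on the derivatives, $s_{\varphi_k}$ and $s_{\psi_k}$ have the same conditional distribution function. Thus $y^{k-1,\epsilon}=Y(s_{\varphi_k})$ and $y^{k,\epsilon}=Y(s_{\psi_k})$ have the same law.

It follows that $y^{0,\epsilon}$ and $y^{n,\epsilon}$ have the same law. As $\epsilon\downarrow0$, these Tikhonov approximations converge almost surely to the least-norm minimizers of $F_0$ and $F_n$. The claim follows. ∎

Let $G^{-1}$ be the quantile function of the shocks, and define

$$
R(r)=-\int_0^r G^{-1}(e^{-\rho s})\,ds\quad (r\ge0),\qquad R(r)=+\infty\quad(r<0).\tag{3.2}
$$

The integral is finite because the shocks are integrable. As $G$ is continuous, $G^{-1}$ is strictly increasing, and thus $R$ is strictly convex on $[0,\infty)$. The *regularized follower* solves

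$$
\begin{array}{cl}
\min\limits_{y,\,w} & c(\zeta)^\top y+c_0(\zeta)^\top w+\sum_{j=1}^n R(u_j-y_j)\\
\text{s.t.} & Ay+A_0w\le b_x(\zeta),\quad 0\le y\le u .
\end{array}\tag{$\mathcal R$}
$$

We denote his unique optimal activities by $\tilde y_x(\zeta,u)$.

**Theorem 3.2.** *Under Assumptions 1 and 2, the pairs $(\zeta,y_x(\xi))$ and $(\zeta,\tilde y_x(\zeta,u))$ have the same law for every $x\in\mathcal X$. In particular, both $\mathcal O$ and $\mathcal P$ are equivalent to*

$$\min_{x\in\mathcal X}\ q^\top x+\mathbb E\big[v(\zeta)^\top\tilde y_x(\zeta,u)\big].$$

*Proof.* Condition on $\zeta$, put $h=h_x(\cdot,\zeta)$, and let $\tilde u$ be an independent copy of $u$. Define

$$\varphi_j(s)=\eta_js\ \text{ on }[0,u_j],\qquad \psi_j(s)=R(\tilde u_j-s)\ \text{ on }[0,\tilde u_j],$$

with the value $+\infty$ elsewhere. For $s<0$ both derivatives equal $-\infty$. For $s\ge0$, the variable $\varphi_j'(s)$ equals $+\infty$ with probability $1-e^{-\rho s}$ and otherwise has distribution function $G$.

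The variable $\psi_j'(s)$ also equals $+\infty$ with probability $1-e^{-\rho s}$. On the event $\tilde u_j>s$ it almost surely equals $G^{-1}(e^{-\rho(\tilde u_j-s)})$. Since the exponential distribution is memoryless, $e^{-\rho(\tilde u_j-s)}$ is uniform on $(0,1)$ given this event. Hence $\varphi_j'(s)$ and $\psi_j'(s)$ have the same law.

The domain of each $F_k$ is bounded and contains $0$. The minimizers of $F_0$ and $F_n$ are almost surely unique by Proposition 2.1 and by strict convexity, respectively. Theorem 3.1 now gives the result. ∎

If $-\eta_j$ is exponential with mean $\sigma$, then

$$R(r)=\tfrac12\sigma\rho\, r^2,$$

and $\mathcal R$ is a quadratic program. For logistic shocks of scale $\sigma$,

$$R''(r)=\frac{\sigma\rho}{1-e^{-\rho r}}\ge\sigma\rho .\tag{3.3}$$

In both cases the objective of $\mathcal R$ is strongly convex in $y$ with modulus $\sigma\rho$, whatever the dimensions and constraints.

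Theorem 3.2 also preserves nonlinear leader objectives, law-invariant risk measures and chance constraints in $(x,\zeta,y)$. It is an identity in law for each fixed $x$, and the two responses generally differ in any given scenario. This is what allows a discontinuous policy to be replaced with a regular one.

**Corollary 3.3.** *Let Assumptions 1–3 hold, and let $m(\delta)$ be the conditional mean, given $\zeta$, of the optimal activities in $\mathcal F$ when $c(\zeta)$ is replaced with $c(\zeta)+\delta$. Then*

$$\|m(\delta)-m(\delta')\|\le\frac\kappa\rho\,\|\delta-\delta'\|\qquad\forall\,\delta,\delta'\in\mathbb R^n.$$

*Consequently, $z_x$ is differentiable, $f(x)=q^\top x+z_x'(0)$, and $z_x'$ is Lipschitz continuous with constant*

$$L=\frac\kappa\rho\,\mathbb E\|v(\zeta)\|^2.\tag{3.4}$$

*Proof.* By Theorem 3.2 we may compute both means in $\mathcal R$, using the same capacities $u$. On $(0,u_j)$, the function $s\mapsto R(u_j-s)$ has the increasing derivative $\gamma_j(s)=G^{-1}(e^{-\rho(u_j-s)})$ and the second derivative $\rho\,(G/g)(\gamma_j(s))$. Log-concavity of $g$ implies that of $G$, so $G/g$ is non-decreasing. The second derivative is therefore at least

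$$\mu_j=\rho\,(G/g)(\gamma_j(0)).$$

As $\gamma_j(0)$ has distribution function $G$, we have $\mathbb E[1/\mu_j]=\kappa/\rho$.

Let $y$ and $y'$ be the solutions of $\mathcal R$ for $\delta$ and $\delta'$. Adding their quadratic growth inequalities yields

$$\sum_j\mu_j(y_j-y_j')^2\le(\delta'-\delta)^\top(y-y').$$

Two applications of the Cauchy–Schwarz inequality give, for any $a\in\mathbb R^n$,

$$|a^\top(y-y')|\le\Big(\sum_j\frac{a_j^2}{\mu_j}\Big)^{1/2}\Big(\sum_j\frac{(\delta_j-\delta_j')^2}{\mu_j}\Big)^{1/2}.$$

The expectation of the right-hand side is at most $(\kappa/\rho)\|a\|\|\delta-\delta'\|$, which proves the first claim. Taking $\delta=tv(\zeta)$ and $\delta'=t'v(\zeta)$ shows that the supergradient in Proposition 2.1 is $L$-Lipschitz in $t$. It is therefore the derivative. ∎

Under complete recourse, ordinary Gaussian noise in the right-hand side can take the place of the exponential capacities, at the price of a larger constant.

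**Proposition 3.4.** *Suppose that the follower minimizes $(c+\eta)^\top y+Q(b-Ay)$ over $[0,1]^n$, where $Q$ is finite, convex and polyhedral. Let $b$ be Gaussian with an arbitrary mean and a covariance matrix $\Sigma\succeq\tau^2AA^\top$, where $\tau>0$. Let the shocks be square-integrable, independent of each other and of $b$, with a continuous positive density bounded by $\bar g$. Then the mean response is Lipschitz continuous in $c$ with constant $2\bar g\,e^{3/(2\tau^2)}$.*

The proof is another application of Theorem 3.1 and is given in Appendix A.

## 4. Accuracy of the Decision Rule Bounds

A decision rule approximation supplies two objects for each $x$. The primal approximation gives the expected cost $z_x^u\ge z_x(0)$ of a feasible rule, which we assume to exist. The dual approximation gives a relaxation, that is, a set $\mathcal Y_x$ of square-integrable policies $(y,w)$ containing all feasible ones. Let $z_x^l(t)\le z_x(t)$ be the infimum of the follower's expected cost over $\mathcal Y_x$ when $c$ is replaced with $c+tv$.

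Define $\mathcal O^l(x)$ and $\mathcal P^u(x)$ as the infimum and supremum of $q^\top x+\mathbb E[v^\top y]$ over

$$
\Big\{(y,w)\in\mathcal Y_x:\ \mathbb E\big[(c+\eta)^\top y+c_0^\top w\big]\le z_x^u\Big\}.\tag{4.1}
$$

In [26] the data are linear in $\xi$, and the relaxations consist of finitely many linear constraints on the moments of a policy. Minimizing these bounds over $\mathcal X$ then gives the MILPs of [26, Theorems 4.1, 4.3 and 5.1]. For $\mathcal P^u$, this is seen by taking the linear programming dual of [26, (4.6)]. The next theorem applies to these and all other choices of $z^u_x$ and $\mathcal Y_x$.

**Theorem 4.1.** *Let Assumptions 1–3 hold, and let $L>0$ be given by (3.4). Suppose that for some $t,\Delta>0$ the single-level errors satisfy*

$$z_x^u-z_x(0)\le\Delta,\qquad z_x(t)-z_x^l(t)\le\Delta,\qquad z_x(-t)-z_x^l(-t)\le\Delta .\tag{4.2}$$

*Then*

$$
f(x)-\frac{Lt}2-\frac{2\Delta}t\ \le\ \mathcal O^l(x)\ \le\ f(x)\ \le\ \mathcal P^u(x)\ \le\ f(x)+\frac{Lt}2+\frac{2\Delta}t .
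$$

*In particular, if (4.2) holds for all $x\in\mathcal X$ at $t=2\sqrt{\Delta/L}$, then $\min\mathcal P^u-\min\mathcal O^l\le4\sqrt{L\Delta}$, and every minimizer of $\mathcal P^u$ is $2\sqrt{L\Delta}$-optimal for the leader.*

*Proof.* The follower's optimal policy belongs to (4.1), which proves the two inner inequalities. Every policy in (4.1) satisfies $z_x^l(\pm t)\le z_x^u\pm t\,\mathbb E[v^\top y]$. By (4.2), this implies

$$
\frac{z_x(t)-z_x(0)-2\Delta}{t}\le\mathbb E[v^\top y]\le\frac{z_x(0)-z_x(-t)+2\Delta}{t}.
$$

Corollary 3.3 gives $z_x(\pm t)\ge z_x(0)\pm tz_x'(0)-Lt^2/2$ and $f(x)=q^\top x+z_x'(0)$. The outer inequalities follow. At $t=2\sqrt{\Delta/L}$ the error term equals $2\sqrt{L\Delta}$. ∎

If $\|v\|_\infty\le1$, an error of $\varepsilon^2$ per activity in the single-level problems thus gives an error of at most $2\varepsilon\sqrt{\kappa/\rho}$ per activity in the bilevel problem. No Hoffman constant, subdeterminant or bound on the multipliers enters. The same proof applies to the followers of Proposition 3.4 with deterministic $v$ and $L=2\bar g\,e^{3/(2\tau^2)}\|v\|^2$.

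The following examples show that the estimate is essentially sharp and that neither source of noise can simply be dropped. In both, $v=\mathbf e$ and $\mathcal Y_x$ is the exact set of feasible policies.

**Example 2.** *Let the follower minimize $\eta^\top y$ over $0\le y\le u$ with logistic shocks. Then $z_x'(t)=nG(-t)/\rho$, and thus $z_x''(0)=-L/2$. The policy $y_x^{-t}$ exceeds the follower's optimal cost by $(1+o(1))Lt^2/4$ and raises the leader's cost by $(1+o(1))Lt/2$. If $z_x^u=z_x(0)+\Delta$, we obtain*

$$\mathcal P^u(x)-f(x)\ge(1-o(1))\sqrt{L\Delta}\qquad\text{as }\Delta/n\to0.$$

**Example 3.** *Remove the random capacities, and let the follower minimize $\eta^\top y$ subject to $y_1=\dots=y_n\in[0,1]$ with logistic shocks. The rule $y=0$ has cost $z_x^u=0$ and error $\Delta=O(\sqrt n)$. Both $y=0$ and $y=\mathbf e$ belong to (4.1), so the gap equals $n$. The conclusion of Theorem 4.1 therefore requires $L$ to be at least of order $n^{3/2}$ instead of $n$. If we remove the cost shocks from Example 2 instead, then $\mathcal O$ and $\mathcal P$ differ by $n/\rho$ although all single-level errors vanish.*

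## 5. Exponentially Convergent Non-Linear Decision Rules

We now construct decision rules for the regularized follower. If the coupling constraints are noisy as well, Theorem 3.1 also turns them into smooth penalties. Consider a follower who solves

$$
\min_{0\le y\le \min(u,\,\bar y(x))}\ (c+\eta)^\top y+\sum_{i=1}^m\Big[\theta_i\,a_i^\top y+p_i\big(a_i^\top y-b_i(x)-\omega_i\big)_+\Big].\tag{5.1}
$$

Resource $i$ has a random unit price $\theta_i$, and consumption beyond the random allowance $b_i(x)+\omega_i$ carries the surcharge $p_i$. Each $b_i$ is affine. Each bound $\bar y_j(x)$ is either $1$ or a component of $x$. We write $A$ for the matrix with rows $a_i^\top$. After introducing bounded auxiliary variables, (5.1) is an instance of $\mathcal F$ with $\zeta=(\theta,\omega)$.

The *interaction graph* has a node for every leader decision, activity and resource, and thus $N=d+n+m$ nodes. Resource $i$ is adjacent to the variables appearing in $a_i^\top y-b_i(x)$. Activity $j$ is adjacent to the variable appearing in $\bar y_j(x)$, if there is one. Let $V(r)$ be the largest number of nodes in a ball of radius $r$.

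**Assumption 4 (Sparsity and Noisy Resources).** *The interaction graph has maximum degree at most $D$. The vectors $c$ and $v$ are deterministic, $\|v\|_\infty\le1$, $|a_{ij}|\le1$ and $0\le p_i\le1$. All variables $\eta_j,\theta_i,\omega_i$ are logistic of scale $\sigma$, all $u_j$ are exponential with rate $\rho$, and all of them are independent.*

In this section the data are rational, and $D,\sigma,\rho$ are fixed. Constants hidden in $O(\cdot)$ depend only on these three numbers.

**Theorem 5.1.** *Under Assumption 4, for every $\varepsilon\in(0,\frac12)$ there are a radius $r=O(\log(1/\varepsilon))$ and functions $\hat f_j:\{0,1\}^d\to[-1,1]$, each depending only on the leader decisions within distance $r$ of activity $j$, such that*

$$\Big|f(x)-q^\top x-\sum_{j=1}^n\hat f_j(x)\Big|\le\varepsilon N\qquad\forall x\in\mathcal X.\tag{5.2}$$

*The functions can be tabulated deterministically in time polynomial in the input size and in $(1/\varepsilon)^{V(r)}$. They yield an MILP whose value is within $\varepsilon N$ of the leader's optimal value. Apart from $x$ and the constraints of $\mathcal X$, this MILP has $N2^{O(V(r))}$ continuous variables and constraints.*

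*Proof.* We first regularize the resource terms. With $s_i=a_i^\top y-b_i(x)$, the term of resource $i$ equals $\theta_is_i+p_i(s_i-\omega_i)_+$ up to a constant. Its right derivative at $s$ has the distribution function

$$T_i(s,\gamma)=(1-G(s))\,G(\gamma)+G(s)\,G(\gamma-p_i).$$

Define $\gamma=\Gamma_i(s,\theta)$ by the equation $T_i(s,\gamma)=G(\theta)$. As $G(\theta_i)$ is uniform, $\Gamma_i(s,\theta_i)$ also has distribution function $T_i(s,\cdot)$. The equation implies $\theta\in[\gamma-p_i,\gamma]$. Moreover, $\log g$ is $1/\sigma$-Lipschitz, so

$$\partial_\gamma T_i(s,\gamma)\ge e^{-1/\sigma}\max_{[\gamma-p_i,\gamma]}g .$$

Implicit differentiation and the bound $g\le1/(4\sigma)$ then yield

$$0\le\partial_s\Gamma_i\le\Lambda:=\frac{e^{1/\sigma}}{4\sigma},\qquad 0\le\partial_\theta\Gamma_i\le e^{1/\sigma}.\tag{5.3}$$

In particular, $\Psi_i(s)=\int_0^s\Gamma_i(s',\theta_i)\,ds'$ is convex.

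We apply Theorem 3.1 in the variables $(y,s)\in\mathbb R^{n+m}$. The function $h$ equals $c^\top y$ on the set where $0\le y\le\bar y(x)$ and $s=Ay-b(x)$, and $+\infty$ elsewhere. The activity terms are exchanged as in Theorem 3.2, and the resource terms are exchanged for the $\Psi_i$. All intermediate domains are bounded and contain $(0,-b(x))$. Hence $y_x$ has the same law as

$$
y^\star=\operatorname*{argmin}_{0\le y\le\bar y(x)}\ c^\top y+\sum_{i}\Psi_i\big(a_i^\top y-b_i(x)\big)+\sum_jR(u_j-y_j).
$$

Next, we approximate $y^\star$ by proximal gradient steps. Put $\alpha=1/(\Lambda D^2)$ and $y^0=0$, and define

$$
\begin{aligned}
\pi^k&=y^k-\alpha\big(c+A^\top\Gamma(Ay^k-b(x),\theta)\big),\\
y_j^{k+1}&=\operatorname*{argmin}_{0\le s\le\bar y_j(x)}\ R(u_j-s)+\frac{(s-\pi_j^k)^2}{2\alpha},
\end{aligned}\tag{5.4}
$$

where $\Gamma$ acts componentwise. The spectral norm of $A$ is at most $D$. By (5.3), the map $y^k\mapsto\pi^k$ has a symmetric Jacobian with eigenvalues in $[0,1]$, so it is non-expansive.

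The second step of (5.4) projects $u_j-\operatorname{prox}_{\alpha R}(u_j-\pi^k_j)$ onto $[0,\bar y_j(x)]$. This step is 1-Lipschitz in $u_j$. By (3.3), it is also $\beta$-Lipschitz in $\pi_j^k$, where $\beta=1/(1+\alpha\sigma\rho)<1$. As $y^\star\in[0,1]^n$ is a fixed point of (5.4), induction gives

$$
\|y^k-y^\star\|\le\beta^k\sqrt n,\qquad
\|y^k(u,\theta)-y^k(\hat u,\hat\theta)\|\le\frac{\|u-\hat u\|+\alpha De^{1/\sigma}\|\theta-\hat\theta\|}{1-\beta}\tag{5.5}
$$

for all $\hat u\ge0$ and $\hat\theta$. Furthermore, $y_j^k$ depends only on the components of $x$, $u$ and $\theta$ within distance $r=2k$ of activity $j$.

Finally, we discretize. The variables $u_j$ and $\theta_i$ have exponential tails. Each can therefore be rounded to one of $O(\varepsilon^{-1}\log(1/\varepsilon))$ values with a root-mean-square error below any prescribed constant multiple of $\varepsilon$. Denote the rounded vectors by $\hat u\ge0$ and $\hat\theta$. Since $\|v\|\le\sqrt n$, (5.5) allows us to choose the rounding and $k=O(\log(1/\varepsilon))$ so that

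$$\big|\mathbb E[v^\top y^\star]-\mathbb E[v^\top y^k(\hat u,\hat\theta)]\big|\le\varepsilon N/2\qquad\forall x.$$

For each of at most $2^{V(r)}$ local patterns of $x$, the expectation $\mathbb E[v_jy_j^k(\hat u,\hat\theta)]\in[-1,1]$ is a sum of $(1/\varepsilon)^{O(V(r))}$ terms. Let $\hat f_j(x)\in[-1,1]$ approximate it to within $\varepsilon/2$. The scalar equations in (5.4) are monotone and can be solved by bisection. Each iteration amplifies numerical errors by at most a constant factor, so an accuracy of $\varepsilon^{O(1)}$ in these equations suffices. This proves (5.2) and the bound on the running time.

To obtain the MILP, introduce for each $j$ non-negative weights on the local patterns. Require that they sum to one and that their weighted average equals the local part of $x$. For binary $x$ the weights select the actual pattern, so $\hat f_j(x)$ is linear in them. ∎

The size of the MILP is linear in $N$ for fixed $\varepsilon$. If $V(r)$ grows polynomially, as on a grid of fixed dimension, we may take $\varepsilon=\delta/N$. We then obtain bounds with *absolute* error $\delta\in(0,\frac12)$ from an MILP that is constructed in time quasi-polynomial in the input size and $1/\delta$. Exponential locality is known for graph-structured programs that satisfy strong second-order conditions [25]. Problem (5.1) has no curvature, and the required curvature is supplied entirely by Theorem 3.1.

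**Corollary 5.2.** *Let Assumption 4 hold, let $\mathcal X=\{0,1\}^d$, and let the interaction graph be planar. For every fixed $\varepsilon>0$, a decision $x$ with $f(x)\le\min f+\varepsilon N$ can be computed deterministically in polynomial time.*

*Proof.* We may assume $\varepsilon<1$. Apply Theorem 5.1 with accuracy $\varepsilon/4$. By [20], for any $\vartheta\in(0,1)$ one can find in polynomial time at most $\vartheta N$ nodes whose removal leaves components of size $O(\vartheta^{-2})$. Choose the constant $\vartheta$ so that $\vartheta V(r)\le\varepsilon/4$, which is possible because $V(r)\le(D+1)^r$.

Drop every $\hat f_j$ whose activity is within distance $r$ of a removed node. The resulting objective is uniformly within $\varepsilon N/2$ of $f$. Each remaining $\hat f_j$ involves only one component, and $q^\top x$ is separable. We can therefore minimize this objective by enumeration within each component, and its minimizer is $\varepsilon N$-optimal for $f$. ∎

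The *nominal* problem replaces every random parameter with its mean. It admits no such scheme unless P = NP.

**Proposition 5.3.** *Let $D\ge5$ and $\rho\le1$. For the nominal versions of the instances in Corollary 5.2, it is NP-hard to find a leader decision whose cost is within $N/10$ of the optimum.*

The proof is given in Appendix A.

## 6. Sample Average Approximations

Let $\xi^1,\dots,\xi^S$ be independent samples, and set

$$f_S(x)=q^\top x+\frac1S\sum_{s=1}^Sv^\top y_x(\xi^s).$$

When the data are linear as in [26], minimizing $f_S$ is an MILP about $S$ times as large as the nominal one [26, Section 6]. If the leader's recourse cost has a range of order $n$, the standard estimate [16] requires a sample size of order $d/\varepsilon^2$ for an error of $\varepsilon n$. We now remove the factor $d$ without assuming sparsity.

**Assumption 5 (Bounded Marginal Costs).** *The shocks are logistic of scale $\sigma$, the vector $v$ is deterministic, and $\zeta$ has $k\ge0$ independent random components. For each $x$, the domain of $h_x(\cdot,\zeta)$ is a box $[0,\bar y(x)]\subseteq[0,1]^n$ that does not depend on $\zeta$. On this box, $h_x$ is $M$-Lipschitz in $y$ with respect to the 1-norm, and changing one component of $\zeta$ changes $h_x$ by at most $M$.*

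**Theorem 6.1.** *Under Assumptions 1, 2 and 5, there is a constant $K=K(M,\sigma,\rho)$ with the following properties.*

*(i) Given $\zeta$, the response $y_x$ has the law of a $K$-Lipschitz image of a standard Gaussian vector in $\mathbb R^n$.*

*(ii) Let $\delta\in(0,1)$, $\ell=\log(4|\mathcal X|/\delta)$ and $L=\|v\|^2/(2\sigma\rho)$. With probability at least $1-\delta$,*

$$\max_{x\in\mathcal X}|f_S(x)-f(x)|\le K\|v\|\Big(\frac{2\ell}S\Big)^{1/2}+2\sqrt{LM}\,\Big(\frac{2k\ell}S\Big)^{1/4}.$$

*Proof.* Fix $x$ and $\zeta$, and write $h=h_x(\cdot,\zeta)$. The derivative $R'$ increases from $-\infty$ to $+\infty$ on $(0,\infty)$. Define $r_0$ and $r_1$ by $R'(r_0)=-M$ and $R'(r_1)=M$. Let $\bar R$ agree with $R$ on $[r_0,\infty)$ and with its second-order Taylor polynomial at $r_0$ on $(-\infty,r_0)$. As $e^{-\rho r_0}=G(M)$, (3.3) gives

$$\sigma\rho\le\bar R''\le\sigma\rho\,(1+e^{M/\sigma}).\tag{6.1}$$

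Replacing $R$ with $\bar R$ does not change the minimizer of $h(y)+\sum_jR(u_j-y_j)$. Indeed, under either penalty, a point with $y_j>0$ and $u_j-y_j<r_0$ is improved by decreasing $y_j$. Both minimizers thus satisfy $0\le y_j\le(u_j-r_0)_+$ for all $j$, and on this set the two objectives differ by a constant.

It follows that the vector with components $\bar R'(u_j-y_j)$ is a subgradient of $h$ at $y=\tilde y_x(\zeta,u)$. Let $y'$ be the response to another capacity vector $u'$. Monotonicity of $\partial h$ and the mean value theorem yield

$$\sum_j\lambda_j\,(y_j-y_j')\big[(u_j-u_j')-(y_j-y_j')\big]\ge0,$$

where each $\lambda_j$ obeys the bounds in (6.1). By the Cauchy–Schwarz inequality,

$$\|y-y'\|\le(1+e^{M/\sigma})^{1/2}\|u-u'\|.$$

If $u_j\ge r_1+2$, then $R'(u_j-y_j)>M$ throughout the box, which forces $y_j=\bar y_j(x)$. The response is therefore unchanged when each $u_j$ is replaced with $\min(u_j,r_1+2)$. Write $u_j=-\rho^{-1}\log(1-\Phi(Z_j))$, where $Z_j$ is standard Gaussian with distribution function $\Phi$. The Gaussian failure rate is increasing, so $\min(u_j,r_1+2)$ is a Lipschitz function of $Z_j$, with a constant depending only on $\rho$ and $r_1$. Together with Theorem 3.2, this proves (i).

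For (ii), fix $x$ and put $m(\zeta)=\mathbb E[v^\top y_x\mid\zeta]$. Given $\zeta^1,\dots,\zeta^S$, the average of the $v^\top y_x(\xi^s)$ has the law of a $K\|v\|/\sqrt S$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration [4, Theorem 5.6], it deviates from $S^{-1}\sum_sm(\zeta^s)$ by more than $K\|v\|\sqrt{2\ell/S}$ with probability at most $2e^{-\ell}$.

It remains to control the average of the $m(\zeta^s)$. If $kLM=0$, then $m$ is constant. Otherwise, let $z(t\mid\zeta)$ be the follower's conditional expected optimal cost for $c+tv$, and put

$$m_t(\zeta)=\frac{z(t\mid\zeta)-z(0\mid\zeta)}t,\qquad t>0.$$

Corollary 3.3, applied with $\zeta$ fixed, gives $|m_t-m|\le Lt/2$. Changing one component of $\zeta$ changes $m_t$ by at most $2M/t$. The bounded differences inequality [4, Theorem 6.2] therefore shows that, except with probability $2e^{-\ell}$,

$$\Big|\frac1S\sum_sm(\zeta^s)-\mathbb E\,m(\zeta)\Big|\le Lt+\frac Mt\sqrt{\frac{2k\ell}S}.$$

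We choose $t$ to minimize the right-hand side and take a union bound over $\mathcal X$. The union bound needs only the law of the response for each separate $x$, which is what Theorem 3.2 preserves. ∎

If $\|v\|_\infty\le1$ and $d,k=O(n)$, then $S=O(\varepsilon^{-4})$ scenarios give a uniform error of $\varepsilon n$ with probability at least $1-e^{-n}$. If $k=0$, then $S=O(\varepsilon^{-2})$ suffices. For fixed accuracy, the sampled MILP is thus only a constant factor larger than the nominal one.

## 7. Facility Location with Uncertain Prices and Capacities

In the market entry problem of [26, Section 7], a company opens at most $\nu$ stores at $n$ candidate sites. The customers solve a transportation problem with non-negative unit costs, in which deliveries must meet or exceed the random demands $\zeta$. The incumbent has enough capacity to serve the whole market, and the entrant earns $v_0$ per unit sold.

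Suppose that the entrant's store $j$ has an independent price shock $\eta_j$ and the capacity $x_j\min(1,u_j)$. Let $y_j$ be its total sales, and let $w$ collect all shipments. The incumbent's capacity ensures Assumption 1. Noise is needed only at the entrant's stores. The transportation costs may be deterministic and degenerate, and the demands may depend on each other arbitrarily.

By Theorem 3.2, the vector of sales is distributed exactly as in a market without price shocks in which store $j$ carries the congestion cost $R(u_j-y_j)$. Closed stores sell nothing, so their coefficients can be removed from $v$ without changing $z_x$. Under Assumption 3, Theorem 4.1 therefore holds with $L=\kappa\nu v_0^2/\rho$. If (4.2) holds at $t=2\sqrt{\Delta/L}$, each decision rule bound is accurate to within

$$2v_0\sqrt{\kappa\nu\Delta/\rho}.$$

The number of customers, their locations and their demand distribution enter only through the single-level error $\Delta$.

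Theorem 6.1 applies as well if the shocks are logistic and the demands are independent with values in $[0,1]$. Any surplus can be shipped, and any shortfall can be covered by the incumbent, at a unit cost no larger than the largest transportation cost. This number serves as $M$.

The numerical instances in [26] have deterministic prices and capacities, and they are not covered by these statements.

## 8. Conclusion

A linear follower with independent cost shocks and exponential capacities responds, in distribution, exactly like a follower with an explicit convex regularizer. Under the additional assumptions stated above, this identity gives an essentially sharp error estimate for the decision rule bounds, exponentially convergent local rules and sample sizes that do not grow with the problem. It also identifies a class of stochastic bilevel programs that are easier to approximate than their nominal versions unless P = NP.

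Several limitations remain. The guarantees are additive. The constant in Theorem 4.1 is polynomial in the inverse noise levels, but the constants in Proposition 3.4 and Sections 5 and 6 deteriorate at least exponentially as the noise vanishes. We do not know whether Corollary 3.3 holds with a dimension-free constant for uniform shocks. It would also be valuable to learn how much dependence between the shocks of different activities can be tolerated beyond the common factors carried by $\zeta$.

## Appendix A. Proofs

*Proof of Proposition 3.4.* As $\Sigma\succeq\tau^2AA^\top$, we may write $b=b'-Aa$, where $b'$ is Gaussian and $a\sim\mathcal N(0,\tau^2I)$ is independent of $(b',\eta)$. Condition on $b'$. The optimal $y$ is almost surely unique, as in Proposition 2.1. The vector $y'=y+a$ minimizes $h(y')+\sum_j\varphi_j(y'_j)$, where

$$h(y')=c^\top y'+Q(b'-Ay'),\qquad\varphi_j(s)=\eta_js\ \text{ on }[a_j,a_j+1],$$

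and $\varphi_j=+\infty$ elsewhere.

Let $\Phi_\tau$ and $\phi_\tau$ be the distribution function and density of $a_j$. On $[a_j,a_j+1]$ define

$$U_j(s)=\frac{\Phi_\tau(s)-\Phi_\tau(a_j)}{\Phi_\tau(s)-\Phi_\tau(s-1)}\in[0,1],\qquad\psi_j(s)=\int_{a_j}^sG^{-1}(U_j(s'))\,ds',$$

and put $\psi_j=+\infty$ elsewhere. On $[a_j-1,a_j+1]$ we have $|(\log\phi_\tau)'|\le(|a_j|+1)/\tau^2$. Therefore

$$U_j'(s)=\frac{(1-U_j(s))\phi_\tau(s)+U_j(s)\phi_\tau(s-1)}{\Phi_\tau(s)-\Phi_\tau(s-1)}\ge e^{-(|a_j|+1)/\tau^2}.$$

It follows that $\psi_j$ is finite and continuous on $[a_j,a_j+1]$ and strongly convex with modulus $\mu_j=e^{-(|a_j|+1)/\tau^2}/\bar g$. The Gaussian moment generating function gives $\mathbb E[1/\mu_j]\le2\bar g\,e^{3/(2\tau^2)}$.

For fixed $s$, both $\varphi_j'(s)$ and $\psi_j'(s)$ equal $-\infty$ if $a_j>s$ and $+\infty$ if $a_j\le s-1$. Given $s-1<a_j\le s$, the variable $U_j(s)$ is uniform, so both derivatives have distribution function $G$. Theorem 3.1 thus applies to the $\varphi_j$ and independent copies of the $\psi_j$. As $\mathbb E y'=\mathbb E y$, the argument of Corollary 3.3 with these moduli $\mu_j$ proves the claim. ∎

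*Proof of Proposition 5.3.* We reduce from the NP-complete PARTITION problem. Given positive integers $\alpha_1,\dots,\alpha_d$ with even sum $2B$, it asks whether $\sum_j\alpha_jx_j=B$ for some binary $x$. In the nominal problem $\eta$, $\theta$ and $\omega$ vanish, and the capacities $1/\rho\ge1$ are redundant.

Set $\tau=1/(2B+1)$, and create activities $y_1,\dots,y_d\in[0,1]$. Penalize $(y_j-y_{j+1})_+$ and $(y_{j+1}-y_j)_+$ with weight one, and penalize $(y_j-1+x_j)_+$ with weight $\tau\alpha_j$. Give $y_1$ the unit cost $-\tau(B+\frac12)$ and the other activities the unit cost zero. The follower then minimizes

$$\sum_{j<d}|y_j-y_{j+1}|+\tau\Big(\sum_j\alpha_jx_jy_j-(B+\tfrac12)y_1\Big).$$

As $2B\tau<1$, replacing a non-constant $y$ with $y_1\mathbf e$ strictly lowers this objective. The unique solution is therefore $\mathbf e$ if $\sum_j\alpha_jx_j\le B$ and $0$ otherwise.

Add a second copy of this construction with $x$ replaced by $\mathbf e-x$, and set $q=0$ and $v=-\mathbf e$. The leader's cost is $-2d$ if $\sum_j\alpha_jx_j=B$ and $-d$ otherwise. The interaction graph is a subdivided ladder with doubled rails. It is planar, has maximum degree at most five and has $N=9d-4$ nodes. Since $N/10<d$, any decision within $N/10$ of the optimum decides the PARTITION instance. ∎
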